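# Active Learning of Arbitrary K-Type Choice Models with $K^{O(\log\log\log K)}$ Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform offers one assortment to each consumer and observes one choice. Susan, Golrezaei, Emamjomeh-Zadeh and Kempe showed that the information such data carry about a distribution over rankings is captured by a directed acyclic graph (DAG). They learn its upper levels with polynomially many samples when the rankings are random, and leave arbitrary rankings open. We learn the entire DAG of any $K$ rankings of $n$ items from $\widetilde O(n^2)\cdot K^{O(\log\log\log K)}/\min(\epsilon,\kappa)^2$ choices, where $\epsilon$ is the accuracy and $\kappa$ is the smallest type probability. The assortments are computed in polynomial time. The main step is an inequality: a multilinear polynomial with $K$ monomials that is bounded by 1 on $\{0,1\}^n$ has coefficients of size at most $K^{O(\log\log\log K)}$. The same bound follows for the Möbius function of every $K$-element lattice. The best published bounds we know for these problems are $K^{O(\log K)}$. We do not reach a polynomial bound, and we show that a polynomial-sample learner would require one for the inequality.

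**Key words:** non-parametric choice models, active learning, inclusion-exclusion, Möbius function

## 1. Introduction

A non-parametric choice model describes a market as a population of rankings. Each consumer buys the available item that she ranks highest. Such a model places no restriction on substitution patterns. To make it estimable, one usually assumes that a small number $K$ of rankings account for nearly all consumers (Farias et al. 2013).

Susan et al. (2022) let the platform choose the assortment shown to each consumer. They showed that the rankings need not be identifiable, but that a DAG of their prefixes is, and that this DAG determines all choice probabilities. With exact choice probabilities the DAG is easy to compute. With sampled choices, the inclusion-exclusion steps can amplify errors exponentially. Their algorithm controls the errors when the rankings are uniformly random and only the top $\alpha n$ positions are wanted, for a constant $\alpha<1$.

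Real preferences are correlated, and those authors ask whether the two restrictions can be removed. This is our question: *How many observed choices are needed to learn the whole DAG when the rankings are arbitrary?*

### 1.1. Our Contributions

**A bound on error amplification.** In Section 4 we define $F(K)$, the worst-case amplification of error when $K$ weights are recovered from choice probabilities. Our main theorem is that $F(K)\le K^{O(\log\log\log K)}$. We also show that every learner needs $\Omega(F(K))$ samples.

**Learning the whole DAG.** In Section 5 we give an algorithm that recovers every level of the DAG for arbitrary rankings. Its sample complexity is nearly quadratic in $n$ and depends on $K$ as $K^{O(\log\log\log K)}$.

**Consequences in combinatorics.** In Section 6 we obtain the same bound for the coefficients of sparse polynomials, for Möbius functions of lattices, and for inclusion-exclusion formulas.

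**Limitations.** The exponent is still unbounded, so the polynomial-sample question remains open. Our constants are very large, and the results are asymptotic. We also tolerate less probability on rare types than Susan et al. do.

## 2. Related Work

**Learning choice models.** The edge probabilities of the DAG are the Block–Marschak quantities (Falmagne 1978, Fiorini 2004). Chierichetti et al. (2018) study the reconstruction of mixtures of rankings from choice queries. For the multinomial logit model, Chierichetti et al. (2026) show that $O(n\log n/\epsilon^2)$ adaptive samples suffice. Susan et al. (2022) is the closest work. Their algorithm is correct for arbitrary rankings, but its sample size is exponential in the size of certain set covers.

**Sparse inclusion-exclusion.** Recovery of a sparse set function from value queries is studied by Chakrabarty and Huang (2015) and Erginbas et al. (2026). With noise, the partial identification method of Wigderson and Yehudayoff (2016) yields $F(K)\le K^{O(\log K)}$.

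Goaoc et al. (2015) show that $n$ sets with $K$ Venn regions have an inclusion-exclusion formula with $K^{O(\log^2 n)}$ terms and coefficients $\pm1$. They also show that total coefficient size $K^{2-\varepsilon}$ can be necessary. Knop et al. (2021, Conjecture 6.5) conjecture that a Boolean function with $K$ monomials has total coefficient size polynomial in $K$, and prove the bound $n^{O(\log^5K)}$. The problem of maximizing the Möbius function of a $K$-element lattice is Stanley's (see Stanley 1986, Chapter 3, and Ziegler 1991).

**Sources of our techniques.** The programs in our proof are a parallel version of the bomb-query circuits of Lin and Lin (2016). The associated norms are of the completely bounded kind (Arunachalam et al. 2019). Our folding step adapts depth reduction by postselected teleportation (Terhal and DiVincenzo 2004). The last step uses the interaction-free measurement of Elitzur and Vaidman (1993), in the form given by Kwiat et al. (1995). These ideas appear only as real linear algebra, and our algorithm is classical.

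The algorithm grows a support one coordinate at a time, as in population recovery (Dvir et al. 2012). It selects assortments by doubling a determinant, as in Awerbuch and Kleinberg (2008).

## 3. Model

Logarithms are base 2. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the spectral norm of a matrix. Running times count exact operations on real numbers, including roots and singular value decompositions.

### 3.1. Choice Model and DAG

We use the model of Susan et al. (2022). There is a set $\mathcal N$ of $n\ge2$ items and an unknown distribution $p$ over rankings of $\mathcal N$, called *types*. We write $q_z(S)$ for the probability that $z$ is the highest-ranked item of $S$.

For $A\subseteq\mathcal N$, let $p(A)$ be the probability that the top $|A|$ items form the set $A$. Let $e_{A\oplus z}$ be the probability that $A$ is exactly the set of items above $z$. The DAG has a node $A$ whenever $p(A)>0$, and an edge from $A$ to $A\cup\{z\}$ whenever $e_{A\oplus z}>0$.

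### 3.2. Frequent Types and Active Learning

In the $(\kappa,\rho)$-General Model, an adversary picks at most $K$ *frequent* types, each of probability at least $\kappa$. All other types together have probability at most $\rho$. We write $G^F$ for the part of the DAG traced by the frequent types.

The learner chooses each assortment using its past observations. A fresh consumer is then drawn from $p$, and only her choice is revealed.

## 4. Error Amplification

For sets $T$ and $B$, let $y_T(B)=1$ if $T\subseteq B$, and $y_T(B)=0$ otherwise. If $B_z(\pi)$ is the set of items that $\pi$ ranks below $z$, then
$$q_z(T\cup\{z\})=\sum_\pi p(\pi)\,y_T(B_z(\pi))\qquad(z\notin T).\tag{1}$$
The distribution of $B_z(\pi)$ is the list of edge probabilities with label $z$. Learning the DAG therefore means recovering weights on a family of sets from sums of the form (1).

**Definition 1 (Amplification).** Let $\mathcal F$ be a family of finite sets and $c\in\mathbb R^{\mathcal F}$. For $f:\mathcal F\to\mathbb R$, write $c(f)=\sum_Bc_Bf(B)$, and let $\|c\|_*=\max_T|c(y_T)|$. Define $F(K)$ as the least number such that $\|c\|_\infty\le F(K)\|c\|_*$ whenever $|\mathcal F|\le K$.

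**Theorem 1 (Amplification Bound).** *There is a nondecreasing function $\Gamma(K)=K^{O(\log\log\log K)}$ with $F(K)\le\Gamma(K)$. Moreover, given $\mathcal F$ with $|\mathcal F|\le K$ and $c\in\mathbb R^{\mathcal F}$, one can find in polynomial time a union $T$ of members of $\mathcal F$ such that $|c(y_T)|\ge\|c\|_\infty/\Gamma(K)$.*

**Proof Sketch.** Suppose that $\|c\|_*$ is tiny. We construct a function $f$ for which $c(f)$ must also be tiny, although a single term dominates the sum.

We build $f$ in rounds, alternating linear contractions with multiplications by functions $y_T$. At each stage, one parameter measures how far we are from isolating a single set, and another measures how many bits of cancellation we can still guarantee. Spending about $m$ rounds divides the logarithm of the first parameter by $m$. It divides the number of guaranteed bits by only $O(m^{1/3})$.

The surplus allows the next stage to use about $m^2$ rounds. After $O(\log\log\log K)$ stages, so few competing sets remain that they can be removed one at a time. Each stage costs a factor $K^{O(1)}$. The full proof is in Appendix B. ∎

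The next result, proved in Appendix A, shows that no learner can avoid $F(K)$.

**Proposition 1 (Amplification Is a Lower Bound).** *Let $K\ge5$, $n=K+1$, $\kappa=1/(3K)$ and $\rho=0$. Any algorithm that estimates all edge probabilities within $1/(6K)$, with probability at least $2/3$, needs at least $F(K)/18$ consumers in the worst case.*

## 5. Active Learning of the Whole DAG

### 5.1. Choosing the Assortments

Theorem 1 finds one set $T$ for a given vector $c$. Repeated use gives a short list of sets that works for every $c$.

**Lemma 1 (Well-Conditioned Designs).** *Given $\mathcal F$ with $|\mathcal F|\le K$, one can find in polynomial time $O(K\log K)$ subsets $T_i$ of $\bigcup\mathcal F$ whose matrix $Z=(y_{T_i}(B))_{i,B}$ satisfies $\|Zc\|\ge\|c\|/(\sqrt K\,\Gamma(K))$ for all $c$.*

### 5.2. The Algorithm

Let $Q$ bound the number of sets that Lemma 1 returns for families of size at most $2K$. Put
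$$\eta=\frac{\min(\epsilon,\kappa)}{6K\sqrt{2KQ}\;\Gamma(2K)}.$$

**Algorithm 1.** For each item $z$, list the other items as $x_1,\dots,x_{n-1}$ and set $\mathcal F_0=\{\emptyset\}$. For $i=1,\dots,n-1$:

1. Form the candidates $\mathcal C=\mathcal F_{i-1}\cup\{B\cup\{x_i\}:B\in\mathcal F_{i-1}\}$, and apply Lemma 1 to $\mathcal C$.
2. For each returned set $T$, offer $T\cup\{z\}$ to $\lceil\ln(2n^2Q/\delta)/(2\eta^2)\rceil$ consumers. Collect the fractions who choose $z$ in a vector $\widehat q$.
3. Let $\widehat c$ minimize $\|Z\widehat c-\widehat q\|$, and set $\mathcal F_i=\{B\in\mathcal C:\widehat c_B\ge\kappa/2\}$. Abort if $|\mathcal F_i|>K$.

For each $B\in\mathcal F_{n-1}$, let $A=\mathcal N\setminus(B\cup\{z\})$ and output the edge $(A,A\cup\{z\})$ with probability $\widehat c_B$. Give the node $\emptyset$ probability 1, and give every other node the total probability of its incoming edges.

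### 5.3. Guarantees for Algorithm 1

**Theorem 2 (Learning Arbitrary Rankings).** *In the $(\kappa,\rho)$-General Model with $\rho\le\eta$, Algorithm 1 returns, with probability at least $1-\delta$, exactly the graph $G^F$, with every node and edge probability correct within $\epsilon$. It uses at most*
$$\frac{n^2\log(n/\delta)}{\min(\epsilon,\kappa)^2}\cdot K^{O(\log\log\log K)}$$
*consumers. Apart from counting their choices, it runs in time polynomial in $n$ and $K$.*

The proofs are in Appendix A. If running time is ignored, they work with $F$ in place of $\Gamma$. Together with Proposition 1, this shows that for $\rho=0$, polynomially many samples suffice if and only if $F$ is polynomially bounded.

## 6. Implications Beyond Choice Models

**Corollary 1.** *Each of the following is at most $K^{O(\log\log\log K)}$:*

1. *The sum of the absolute coefficients of a multilinear polynomial with $K$ monomials that maps $\{0,1\}^n$ into $[-1,1]$.*
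2. *The absolute value $|\mu(\hat0,\hat1)|$ of the Möbius function of a lattice with $K$ elements.*
3. *The sum of the absolute coefficients of some inclusion-exclusion formula for the union of any finite collection of sets with $K$ nonempty Venn regions. The formula has $O(K\log K)$ terms with real coefficients, and can be found in polynomial time from the list of regions.*

None of these bounds depends on the number of variables or sets.

## 7. Conclusion, Discussions, and Future Directions

The whole DAG of an arbitrary $K$-type choice model can be learned with a sample size whose exponent grows at most as $\log\log\log K$. The main open question is whether $F(K)$ is polynomial. By the proof of Corollary 1, a positive answer would also prove the conjecture of Knop et al. and bound the Möbius function of lattices polynomially.

Our proof loses a constant in the exponent each time it applies Lemma 4 below. A version of that lemma with summable losses would be a natural route to a polynomial bound. It would also be useful to tolerate more rare types, and to test the design procedure of Lemma 1 on data.

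## References

- Arunachalam, S., J. Briët, C. Palazuelos. 2019. Quantum query algorithms are completely bounded forms. *SIAM J. Comput.*
- Awerbuch, B., R. Kleinberg. 2008. Online linear optimization and adaptive routing. *J. Comput. System Sci.*
- Chakrabarty, D., Z. Huang. 2015. Recognizing coverage functions. *SIAM J. Discrete Math.*
- Chierichetti, F., R. Kumar, A. Tomkins. 2018. Discrete choice, permutations, and reconstruction. *SODA.*
- Chierichetti, F., M. Giacchini, R. Kumar, S. Lattanzi, A. Panconesi, E. Tani, A. Tomkins. 2026. Learning multinomial logits in $O(n\log n)$ time. arXiv:2601.04423.
- Dvir, Z., A. Rao, A. Wigderson, A. Yehudayoff. 2012. Restriction access. *ITCS.*
- Elitzur, A., L. Vaidman. 1993. Quantum mechanical interaction-free measurements. *Found. Phys.*
- Erginbas, Y. E., J. S. Kang, E. Polito, K. Ramchandran. 2026. Adaptive sparse Möbius transforms for learning polynomials. arXiv:2602.06246.
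- Falmagne, J.-C. 1978. A representation theorem for finite random scale systems. *J. Math. Psych.*
- Farias, V., S. Jagabathula, D. Shah. 2013. A nonparametric approach to modeling choice with limited data. *Management Sci.*
- Fiorini, S. 2004. A short proof of a theorem of Falmagne. *J. Math. Psych.*
- Goaoc, X., J. Matoušek, P. Paták, Z. Safernová, M. Tancer. 2015. Simplifying inclusion-exclusion formulas. *Combin. Probab. Comput.* arXiv:1207.2591.
- Knop, A., S. Lovett, S. McGuire, W. Yuan. 2021. Log-rank and lifting for AND-functions. *STOC.* arXiv:2010.08994.
- Kwiat, P., H. Weinfurter, T. Herzog, A. Zeilinger, M. Kasevich. 1995. Interaction-free measurement. *Phys. Rev. Lett.*
- Lin, C. Y.-Y., H.-H. Lin. 2016. Upper bounds on quantum query complexity inspired by the Elitzur–Vaidman bomb tester. *Theory Comput.* arXiv:1410.0932.
- Stanley, R. 1986. *Enumerative Combinatorics*, Vol. 1.
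- Susan, F., N. Golrezaei, E. Emamjomeh-Zadeh, D. Kempe. 2022. Active learning for non-parametric choice models. arXiv:2208.03346.
- Terhal, B., D. DiVincenzo. 2004. Adaptive quantum computation, constant depth quantum circuits and Arthur–Merlin games. *Quantum Inf. Comput.*
- Wigderson, A., A. Yehudayoff. 2016. Population recovery and partial identification. *Machine Learning.*
- Ziegler, G. 1991. Posets with maximal Möbius function. *J. Combin. Theory Ser. A.*

## Appendix A. Shorter Proofs

### A.1. Proof of Proposition 1

The empty set with weight $1-K$, together with $K-1$ singletons of weight 1, shows that $F(K)\ge K-1$. Choose $K$ sets and a vector $c$ with $\|c\|_\infty=1$ and $\gamma:=\|c\|_*\le2/F(K)\le1/2$.

Replace each $B$ by $\{B'\in\mathcal F:B'\subseteq B\}$. The sets stay distinct, and each new function $y_T$ equals an old one. We may thus assume that the ground set is $\{1,\dots,K\}$ and $\|c\|_*\le\gamma$.

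Add an item $z$. Let $\pi_B$ list the elements outside $B$ in increasing order, then $z$, then the elements of $B$ in increasing order. Put $s=\sum_Bc_B$, so that $|s|\le\gamma$. Consider the two distributions
$$p_B=\frac1K,\qquad p'_B=\frac{2+c_B}{2K+s},\qquad\text{for which}\quad p'_B-p_B=\frac{c_B-s/K}{2K+s}.$$
All their probabilities are at least $1/(3K)$. Some edge labeled $z$ differs between them by more than $1/(3K)$, so the algorithm must distinguish them. On the other hand, $|(p'-p)(y_T)|\le2\gamma/K$ for every $T$.

Fix an assortment $S$ and let $S'=S\setminus\{z\}$. The choice is determined by the least element of $S'\setminus B$, or by the fact that there is none. The latter event has probability $p(y_{S'})$. The least element is $x$ with probability $p(y_L)-p(y_{L\cup\{x\}})$, where $L=\{x'\in S':x'<x\}$.

One consumer's choice therefore has total variation distance at most $(2K+1)\gamma/K\le3\gamma$ between the two models. By coupling, $N$ adaptively served consumers give distance at most $3\gamma N$. Success requires distance at least $1/3$, so $N\ge1/(9\gamma)\ge F(K)/18$. ∎

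### A.2. Proof of Lemma 1

Start with the members of $\mathcal F$ as the sets $T_i$. When they are ordered by size, $Z$ is unitriangular, so $\det Z^\top Z=1$.

Suppose that a unit vector $c$ violates the claimed inequality. Since $\|c\|_\infty\ge K^{-1/2}$, Theorem 1 gives a set $T$ with $|c(y_T)|>\|Zc\|$. Append the row $y_T$. By Cauchy–Schwarz, this multiplies the determinant by
$$1+y_T^\top(Z^\top Z)^{-1}y_T\ge1+\frac{c(y_T)^2}{\|Zc\|^2}>2.$$
With $Q$ rows, Hadamard's inequality bounds the determinant by $Q^K$. Hence $2^{Q-K}\le Q^K$, and the process stops with $Q=O(K\log K)$. ∎

### A.3. Proof of Theorem 2

The algorithm estimates at most $n^2Q$ probabilities, each from fresh consumers. By Hoeffding's inequality and a union bound, all estimates are within $\eta$ with probability at least $1-\delta$. Assume this event.

Fix $z$ and $i$. Let $c_B$ be the total probability of the frequent types with $B_z(\pi)\cap\{x_1,\dots,x_i\}=B$. This vector has at most $K$ nonzero entries, each at least $\kappa$. We show by induction on $i$ that $\mathcal F_i$ is its support. This holds for $i=0$.

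For $i\ge1$, the induction hypothesis places the support inside $\mathcal C$. By (1), each entry of $\widehat q-Zc$ has absolute value at most $\eta+\rho\le2\eta$. Lemma 1 gives
$$\|\widehat c-c\|\le\sqrt{2K}\,\Gamma(2K)\cdot2\eta\sqrt Q=\frac{\min(\epsilon,\kappa)}{3K}<\frac\kappa2.$$
Thresholding therefore recovers the support.

At $i=n-1$ we obtain exactly the edges of $G^F$ with label $z$. At most $K$ edges of $G^F$ enter any node, and rare types contribute at most $\rho$ to any node or edge. All errors are thus at most $\epsilon/3+\rho\le\epsilon$. The sample and time bounds follow from the definition of $\eta$ and Lemma 1. ∎

### A.4. Proof of Corollary 1

1. Let $\mathcal F$ consist of the complements of the monomials, and let $c$ list the coefficients. Then $c(y_T)$ is the value of the polynomial at the point whose zero coordinates form $T$. Hence $\|c\|_1\le K\,\Gamma(K)$.
2. Represent each lattice element $x$ by the set $\{x':x'\le x\}$, and put $c_x=\mu(x,\hat1)$. Then $c(y_T)=\sum_{x\ge\bigvee T}\mu(x,\hat1)\in\{0,1\}$.
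3. Represent each region by the nonempty set of indices of the sets containing it. Add $\emptyset$ to this family and apply Lemma 1. The indicator of $\emptyset$ equals $\sum_ia_iy_{T_i}$ for some $a$ with $\|a\|\le\sqrt{K+1}\,\Gamma(K+1)$. Evaluating at $\emptyset$ shows that the constant term is 1. Thus $\sum_{T_i\ne\emptyset}(-a_i)y_{T_i}=1$ on every region, which is the required formula. ∎

## Appendix B. Proof of Theorem 1

Fix a family $\mathcal F$ of $K$ sets and a vector $c$ with $\|c\|_\infty=1$. Put $w_B=|c_B|^{1/7}$, and write $\|u\|_w^2=\sum_Bw_B^2u(B)^2$ for $u:\mathcal F\to\mathbb R$.

### B.1. States and Programs

A *state* is a map $\psi$ from $\mathcal F$ to a Euclidean space. Its *matrix* has columns $w_B\psi(B)$. We write $s_1(\psi)\ge s_2(\psi)\ge\cdots$ for the singular values of this matrix, padded with zeros. The *bias* of $\psi$ is
$$\beta(\psi)=\max\Big\{\Big|c\Big(y_T\prod_{a=1}^7\langle\xi_a,\psi\rangle\Big)\Big|:\ T\text{ any set},\ \|\xi_a\|\le1\Big\}.$$

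**Definition 2 (Balanced State).** A state is *$(\theta,\Lambda)$-balanced* if, for some integer $d\ge1$,

- $s_1(\psi)\le\Lambda$ and $s_d(\psi)\ge1$;
- for every $i$, the $i$-th longest column of its matrix has length at most $\Lambda(d/i)^\theta$.

**Definition 3 (Program).** A *check* is a matrix function $Y(B)=\operatorname{diag}(y_{T_1}(B),\dots,y_{T_W}(B))$. An *$m$-round program* is a matrix function
$$U(B)=M_mY_m(B)M_{m-1}\cdots M_1Y_1(B)M_0,$$
where the $Y_i$ are checks and the $M_i$ are constant, possibly rectangular, matrices with $\|M_i\|\le1$. The program is *scalar* if its output is one-dimensional. We write $U\psi$ for the state $B\mapsto U(B)\psi(B)$.

We use the following properties.

- Always $\|U(B)\|\le1$.
- Rounds add under composition, and a program can be padded with identity checks because $y_\emptyset=1$.
- Transposes and tensor products of $m$-round programs are $m$-round programs. For tensor products this uses $y_Ty_{T'}=y_{T\cup T'}$.
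- A one-round program with one-dimensional input and output equals $\sum_ia_iy_{T_i}$ with $\sum_i|a_i|\le1$, by Cauchy–Schwarz.

We also need a tail bound. Suppose that $h_B\ge0$ and $\sum_Bh_B^{1/\alpha}\le H$ with $\alpha\ge2$. The $i$-th largest $h_B$ is then at most $(H/i)^\alpha$. So if $\mathcal G$ consists of the $N\ge1$ sets with the largest $h_B$ (all sets, if $N\ge K$), then
$$\sum_{B\notin\mathcal G}h_B\le\frac{H^\alpha N^{1-\alpha}}{\alpha-1}.\tag{2}$$

### B.2. Three Lemmas

For a state $\phi$, let $E_m(\phi)$ be the supremum of $|c(U\phi)|$ over scalar $m$-round programs $U$.

**Lemma 2 (Folding).** *For every state $\phi$, every $m\ge1$ and every $\mathcal G\subseteq\mathcal F$,*
$$E_{2m}(\phi)\le\sqrt{|\mathcal G|}\,E_m(\phi)+\sum_{B\notin\mathcal G}|c_B|\,\|\phi(B)\|.$$

*Proof.* Split a scalar $2m$-round program as $U=U_2U_1$, with $m$ rounds in each factor. Let $\Pi$ be the orthogonal projection onto the span of $\{(U_1\phi)(B):B\in\mathcal G\}$. Then
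$$U\phi=U_2\Pi U_1\phi+U_2(I-\Pi)U_1\phi.$$
The second term vanishes on $\mathcal G$ and has absolute value at most $\|\phi(B)\|$ elsewhere. The first term equals $\operatorname{vec}(\Pi)^\top(U_2^\top\otimes U_1)\phi$. Here $U_2^\top\otimes U_1$ is an $m$-round program, and $\|\operatorname{vec}(\Pi)\|=\sqrt{\operatorname{rank}\Pi}\le\sqrt{|\mathcal G|}$. ∎

The next two lemmas are proved in Appendices C and D.

**Lemma 3 (Transfer).** *Let $R\ge2$ and $m\ge1$ be integers. Let $\psi$ be a state with $s_1(\psi)\le1$ and $\beta(\psi)\le R^{-2000m^{1/3}}$. For $a=1,\dots,7$, let $u_a=U_a\psi$, where $U_a$ is a scalar $m$-round program and $\|u_a\|_w\le1$. Then $|c(u_1\cdots u_7)|\le2/R$.*

**Lemma 4 (Refinement).** *Let $\theta\ge4$ and $256^\theta\le\Lambda'\le\Lambda$. If $\psi$ is $(\theta,\Lambda)$-balanced, then there is a $(\theta-2,\Lambda')$-balanced state $\lambda U\psi$, where $U$ is a program with at most $4\log\Lambda/\log\Lambda'$ rounds and $0<\lambda\le\min(K,\Lambda^2)^\theta$.*

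### B.3. Completing the Proof

Back substitution in order of decreasing size shows that some $T\in\mathcal F$ has $|c(y_T)|\ge2^{-K}$. This handles bounded $K$, so we assume that $K$ exceeds a sufficiently large absolute constant.

**Parameters.** Let $k=\log K$. Choose an integer $J\ge1$ and a real $r\in[2^{51},2^{102})$ with $r^{2^J}=k/\sqrt{\log k}$. Put
$$\Theta=2J+2,\qquad\ell_j=k\,r^{-2^j}\quad(0\le j\le J).$$
Then $J\le\log\log k$, $\ \ell_J=\sqrt{\log k}\ge8\Theta$, and $\ell_{J-1}\ge\sqrt k$. We will prove that $\|c\|_*>K^{-9\Theta}$, which gives the bound in the theorem.

**The states.** The constant state $\psi_0\equiv1$ is $(\Theta,K^\Theta)$-balanced with $d=1$. Apply Lemma 4 a total of $J$ times. This gives states $\psi_1,\dots,\psi_J$, where $\psi_j$ is $(\Theta-2j,2^{\ell_j})$-balanced.

**The biases stay small.** Assume for a contradiction that $\|c\|_*\le K^{-9\Theta}$. We claim that
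$$\beta(\psi_j)\le2^{-\Theta\ell_{j-1}}\qquad(1\le j\le J).\tag{3}$$

For $j=1$, we have $\psi_1=\lambda U\psi_0$, where $\lambda\le K^\Theta$ and $U$ has at most $4\Theta r^2$ rounds. Each function in the definition of $\beta(\psi_1)$ is thus $\lambda^7$ times a scalar program applied to $\psi_0$. That program has at most $4\Theta r^2+1\le2^{2\Theta}$ rounds. Apply Lemma 2 a total of $2\Theta$ times with $\mathcal G=\mathcal F$, and use $E_1(\psi_0)\le\|c\|_*$. This gives
$$\beta(\psi_1)\le K^{7\Theta}K^{\Theta}\|c\|_*\le K^{-\Theta}\le2^{-\Theta\ell_0}.$$

Now assume (3) for some $j<J$. Put $\Lambda=2^{\ell_j}$ and $x=\ell_{j-1}/\ell_j\ge2^{51}$, so that $\ell_j/\ell_{j+1}=x^2$. We have $\psi_{j+1}=\lambda U\psi_j$, where $\lambda\le\Lambda^{2\Theta}$ and $U$ has at most $4x^2$ rounds.

Given $T$ and $\xi_1,\dots,\xi_7$ of norm at most 1, let $u_a=\Lambda^{-3\Theta}\langle\xi_a,\psi_{j+1}\rangle$, and multiply $u_1$ by $y_T$. Each $u_a$ satisfies $\|u_a\|_w\le1$. Each is also a scalar program with $m\le5x^2$ rounds applied to $\psi=\psi_j/\Lambda$, and $s_1(\psi)\le1$.

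Take $R=\lceil2\Lambda^{22\Theta}\rceil\le\Lambda^{24\Theta}$. Since $x^{1/3}\ge2^{17}$,
$$2000\,m^{1/3}\log R\le96000\,x^{2/3}\,\Theta\ell_j\le x\,\Theta\ell_j=\Theta\ell_{j-1}.$$
Lemma 3 therefore applies, and yields $\beta(\psi_{j+1})\le2\Lambda^{21\Theta}/R\le2^{-\Theta\ell_j}$. This proves (3).

**Isolating one set.** Now let $\Lambda=2^{\ell_J}$, so that $\psi_J$ is $(2,\Lambda)$-balanced for some $d$. Its column lengths sum to at most $2\Lambda d$, and their squares sum to at least $d$. Hence the column of some $X\in\mathcal F$ has length at least $1/(2\Lambda)$.

Let $\xi$ be the unit vector along $\psi_J(X)$, and put $v=\langle\xi,\psi_J\rangle/\Lambda$ and $R=\lceil8\Lambda^{21}\rceil$. Then $\|v\|_w\le1$ and
$$|c_X|\,v(X)^7\ge(2\Lambda^2)^{-7}\ge8/R.$$
Let $\mathcal G$ consist of the $R$ sets with the largest $w_B|v(B)|$. By (2) with $\alpha=7/2$, we have $\sum_{B\notin\mathcal G}|c_B||v(B)|^7\le1/R$.

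Let $L=3R$, and let $M$ be the rotation of the plane by $\pi/(2L)$. For any set $T$,
$$(1,0)\,\big(\operatorname{diag}(1,y_T)\,M\big)^L\,(1,0)^\top=\zeta\,(1-y_T),\qquad\zeta=\cos^L\!\Big(\frac\pi{2L}\Big)\ge1-\frac{\pi^2}{8L}.$$
Indeed, if $y_T=1$ the vector turns through a right angle. If $y_T=0$ it is projected back onto the first axis in every round. By composition,
$$f=y_X\prod_{B\in\mathcal G,\ B\supsetneq X}\zeta\,(1-y_B)$$
is a program with $m\le3R^2+1$ rounds. It takes values in $[0,1]$, vanishes on $\mathcal G\setminus\{X\}$, and satisfies $f(X)\ge\zeta^R\ge1/2$. Therefore
$$|c(fv^7)|\ge4/R-1/R>2/R.$$

On the other hand, $2000\,m^{1/3}\log R=2^{O(\sqrt{\log k})}\le\sqrt k\le\Theta\ell_{J-1}$. By (3), Lemma 3 applies to $\psi_J/\Lambda$ with $u_1=fv$ and $u_2=\dots=u_7=v$. It gives $|c(fv^7)|\le2/R$, a contradiction.

This proves the inequality in Theorem 1. The algorithmic claim is proved in Appendix E. ∎

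## Appendix C. Proof of Lemma 3

We first restrict the input of each program to a subspace of small dimension, using the other six factors to control the error. We then fold repeatedly.

**Step 1: restricting the inputs.** Put $R_a=R^{2^a}$ for $0\le a\le7$. We modify $u_1,\dots,u_7$ in turn, so that the modified $u_a$ satisfies $\|u_a\|_w^2\le R_a$.

At turn $a$, let $h_B=\prod_{b\ne a}w_B|u_b(B)|$, using the current factors. Hölder's inequality gives $\sum_Bh_B^{1/3}\le R_{a-1}$. Let $\mathcal G_a$ consist of the $R_a$ sets with the largest $h_B$, and let $\Pi_a$ be the orthogonal projection onto the span of $\{\psi(B):B\in\mathcal G_a\}$. Replace $u_a$ by $U_a\Pi_a\psi$.

Since $s_1(\psi)\le1$,
$$\sum_Bw_B^2\|\Pi_a\psi(B)\|^2\le\operatorname{rank}\Pi_a\le R_a,\tag{4}$$
which gives the promised norm bound. The replacement leaves $u_a$ unchanged on $\mathcal G_a$. Elsewhere it changes $w_Bu_a(B)$ by at most $w_B\|\psi(B)\|\le1$. By (2) and $|c_B|=w_B^7$, the value $c(u_1\cdots u_7)$ changes by at most
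$$\sum_{B\notin\mathcal G_a}h_B\le\frac{R_{a-1}^3}{2R_a^2}=\frac1{2R_{a-1}}.$$

The seven changes total at most $1/R$. The new product is $(U_1\otimes\dots\otimes U_7)\phi$, where $\phi=\Pi_1\psi\otimes\dots\otimes\Pi_7\psi$. It remains to show that $E_m(\phi)\le1/R$.

**Step 2: one round.** Put $H=R_7=R^{128}$ and $\varepsilon=R^{-2000m^{1/3}}$. Expand $\phi$ in a product of orthonormal bases of the ranges of the $\Pi_a$. There are at most $H^7$ terms, each a fixed unit vector times a function $\prod_a\langle\xi_a,\psi\rangle$.

A scalar one-round program sends a fixed unit vector to a combination of functions $y_T$ whose absolute coefficients sum to at most 1. Hence $E_1(\phi)\le H^7\beta(\psi)\le H^7\varepsilon$.

**Step 3: folding.** Let $h_B=|c_B|\|\phi(B)\|$. By (4) and Hölder's inequality, $\sum_Bh_B^{2/7}\le H$, and so $\sum_Bh_B\le H^{7/2}$. Thus $x_t:=E_{2^t}(\phi)/H^7$ is at most 1. Lemma 2 and (2) give, for every integer $N\ge1$,
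$$x_{t+1}\le\sqrt N\,x_t+N^{-5/2}.$$

If $x_t\le\tau$ with $0<\tau\le1$, the choice $N=\lceil\tau^{-1/3}\rceil$ yields $x_{t+1}\le3\tau^{5/6}$. For $\tau>1$ the same conclusion is trivial. Since $x_0\le\varepsilon$, induction gives
$$x_t\le\tau_t:=3^6\varepsilon^{(5/6)^t}.$$

Take $t=\lceil\log m\rceil$. Since $(6/5)^3<2$, we have $(5/6)^t\ge\frac12m^{-1/3}$. Therefore
$$E_m(\phi)\le H^7\tau_t\le3^6R^{896}R^{-1000}\le1/R.\qquad∎$$

## Appendix D. Proof of Lemma 4

Put $\alpha=\theta-1\ge3$ and $g=\sqrt{\Lambda'}$. For a state $\phi$, define the potential
$$\Phi(\phi)=\max_i\,i^\alpha s_i(\phi).$$
Let $d$ witness that $\psi$ is balanced, so that $\Phi(\psi)\ge d^\alpha$. Starting from $\psi$, we add rounds that each multiply the potential by at least $g$. When our attempt to add such a round fails, a projection will give the required state.

**Step 1: the potential is bounded.** Let $\phi=U\psi$ for any program $U$. No column of $\phi$ is longer than the corresponding column of $\psi$. So its $i$-th longest column has length at most $\Lambda\min\{1,(d/i)^\theta\}$. The squared Frobenius norm is then at most $2\Lambda^2d$, whence $s_i(\phi)\le\Lambda\sqrt{2d/i}$.

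For $i\ge3d$, delete the $u=\lfloor i/2\rfloor\ge i/3$ longest columns. This is a perturbation of rank at most $u$, and the remainder has squared Frobenius norm at most $\Lambda^2u(d/u)^{2\theta}$. Since $i-u\ge u$, we get $s_i(\phi)\le\Lambda(3d/i)^\theta$.

Combining the two estimates,
$$i^\alpha s_i(\phi)\le\Lambda(3d)^\alpha\min\{1,3d/i\}\qquad\text{for all }i.\tag{5}$$
In particular $\Phi(\phi)\le\Lambda^2d^\alpha$. At most $\log\Lambda^2/\log g=4\log\Lambda/\log\Lambda'$ rounds can therefore be added.

**Step 2: attempting a round.** Let $\phi$ be the current state. Let $D$ attain the maximum in $\Phi(\phi)$, and put $\sigma=s_D(\phi)$. For each integer $t\ge0$ with $2^tD\le K$, set
$$N=2^tD,\qquad h=\lfloor D/2^{t+3}\rfloor+1,\qquad b_t=4^\alpha g\,\sigma\,2^{-t(\alpha-1)}.$$
Pick distinct columns one at a time, filling consecutive groups of size $h$. A column is eligible if its distance from the span of the columns already in the current group exceeds $b_t$. Stop when $N$ columns have been picked or none is eligible.

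Suppose that, for some $t$, we pick $N$ columns, belonging to sets $X_1,\dots,X_N$. They form $\nu\le2^{2t+3}$ groups. Let $\xi_i$ be the Gram–Schmidt unit vector of column $i$ within its group. Then $\sum_i\xi_i\xi_i^\top$ is a sum of $\nu$ orthogonal projections, so the matrix with rows $\xi_i^\top/\sqrt\nu$ has norm at most 1. Hence
$$\phi'(B)=\Big(y_{X_i}(B)\,\langle\xi_i,\phi(B)\rangle/\sqrt\nu\Big)_{i\le N}$$
is obtained from $\phi$ in one round.

Order the $X_i$ by size. The columns of $\phi'$ at $X_1,\dots,X_N$ then form a triangular matrix, whose diagonal entries exceed $b_t/\sqrt\nu\ge2^{-t}b_t/3$. Thus
$$(2^{-t}b_t/3)^N\le\prod_{i\le N}s_i(\phi')\le\frac{\Phi(\phi')^N}{(N!)^\alpha}.$$
Using $N!\ge(N/e)^N$ and $(4/e)^3>3$, we obtain
$$\Phi(\phi')\ge\Big(\frac Ne\Big)^\alpha\frac{2^{-t}b_t}3=\frac{(4/e)^\alpha}3\,gD^\alpha\sigma\ge g\,\Phi(\phi).$$
In this case we replace $\phi$ by $\phi'$ and repeat Step 2.

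**Step 3: when the attempt fails.** Eventually the picking stops early for every $t$. Let $V_t$ be the span of the unfinished group. It has dimension at most $D/2^{t+3}$, and fewer than $2^tD$ columns lie at distance more than $b_t$ from it.

Let $P$ be the projection onto the orthogonal complement of all the $V_t$ and of the top $\lfloor D/4\rfloor$ left singular vectors of $\phi$. Then $I-P$ has rank at most $D/2$. With $d'=\lceil D/2\rceil$, it follows that
$$s_{d'}(P\phi)\ge\sigma,\qquad s_1(P\phi)\le s_{\lfloor D/4\rfloor+1}(\phi)\le4^\alpha\sigma,$$
where the last inequality uses the maximality of $D$.

For $D\le i\le K$, choose $t$ with $2^tD\le i<2^{t+1}D$. The $i$-th longest column of $P\phi$ has length at most
$$b_t\le4^\alpha g\,\sigma\,(2D/i)^{\alpha-1}\le16^\alpha g\,\sigma\,(d'/i)^{\alpha-1}.$$
For $i<D$, the same final bound follows from the bound on $s_1(P\phi)$. Since $16^\alpha g\le\Lambda'$ and $\alpha-1=\theta-2$, the state $P\phi/\sigma$ is $(\theta-2,\Lambda')$-balanced.

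It remains to bound $\lambda=1/\sigma$. The potential never decreased, so (5) gives
$$d^\alpha\le D^\alpha\sigma\le\Lambda\,3^\theta d^{\alpha+1}/D.$$
Hence $D/d\le3^\theta\Lambda\le\Lambda^2$. Also $D\le K$. Therefore $\lambda\le(D/d)^\alpha\le\min(K,\Lambda^2)^\theta$. ∎

## Appendix E. Finding the Set in Theorem 1

Appendix D constructs the states $\psi_j$ in polynomial time, with no assumption on $\|c\|_*$. Appendix B.3 then gives explicit factors with $|c(u_1\cdots u_7)|>2/R$. We run the proof backward from these factors.

Given factors that violate the conclusion of Lemma 3, carry out Step 1 of Appendix C. After padding, this produces a $2^t$-round program $U$ with $|c(U\phi)|>H^7\tau_t$. The construction in Lemma 2, with the value of $N$ from Step 3 of Appendix C, turns it into a $2^{t-1}$-round program whose value exceeds $H^7\tau_{t-1}$. Continue down to one round.

One term of the expansion in Step 2 of Appendix C now gives $T$ and $\xi_1,\dots,\xi_7$ that violate the hypothesis on the bias. By Appendix B.3, these are violating factors for the preceding stage. At the first stage, folding with $\mathcal G=\mathcal F$ gives a set $T$ with $|c(y_T)|>K^{-9\Theta}$. Every set appearing in a check is a union of members of $\mathcal F$.

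All programs have polynomially many rounds. However, folding can square the size of a check, so we shrink the checks after each fold.

Consider a check $\operatorname{diag}(y_{T_i})$, and let $a_i\in\mathbb R^{\mathcal F}$ be the $i$-th coordinate of the state entering it. By Carathéodory's theorem, there are weights $\omega_i\ge0$, at most $2K^2$ of them nonzero, such that
$$\sum_i\omega_i\,a_ia_i^\top=\sum_ia_ia_i^\top,\qquad\sum_i\omega_i\,(y_{T_i}a_i)(y_{T_i}a_i)^\top=\sum_i(y_{T_i}a_i)(y_{T_i}a_i)^\top.$$
These weights can be found by Gaussian elimination.

The coordinates $\sqrt{\omega_i}\,a_i$ give the same Gram matrix over $\mathcal F$ as the original ones, both before and after the check. The old and new states are therefore related by partial isometries, which we absorb into the adjacent constant matrices. The program computes the same function $U\phi$ with the same number of rounds, and the check now has size at most $2K^2$. All matrices thus keep polynomial size, and the whole procedure runs in polynomial time. ∎
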